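# Local Partitioned Regression: A Short Proof by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Christopeit and Hoderlein on local partitioned regression. The theorem states that their estimator of a derivative in an additive model is asymptotically normal, with the oracle variance and an explicit bias. The setting is theirs: known conditional expectations, a uniform kernel, iid regressors whose density has two dominated derivatives in the variable of interest, a $C^3$ component function, iid errors, and a bandwidth with $h\to0$ and $nh^3\to\infty$.

The proof evaluates no conditional expectation. Because a density is nonnegative, a bounded centered function of the localized regressor has a projection of order $h$ on the other regressors. By Pythagoras, partialling them out changes the relevant moments by $O(h^2)$ only, and the calculation becomes one dimensional.

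The same argument covers their three models with interactions, the last with a uniform product kernel and $nh^4\to\infty$. Preestimation is not treated.

**Keywords:** Additive Model, Partitioned Regression, Oracle Efficiency, Orthogonal Projection, Glaeser Inequality.

## 1 Introduction

Nonparametric regression loses precision quickly as regressors are added, and additivity is a standard remedy. Consider

$$Y_i=k(X_i)+l(Z_i)+\varepsilon_i,\qquad i=1,2,\ldots,\tag{1.1}$$

where $X_i$ is scalar, $Z_i\in\mathbb R^d$, and the marginal effect $k'(x_0)$ is to be estimated. Local partitioned regression (LPR) keeps the observations with $X_i$ near $x_0$, removes from $Y_i$ and $X_i$ their conditional means given $Z_i$, and regresses one residual on the other. It is due to Christopeit and Hoderlein (2004, 2006), henceforth CH. We work from their 2004 manuscript, and all numbering and comparisons refer to it. Their central result, Theorem 3.1, shows that the distribution of $Z_i$ enters neither the asymptotic variance nor the leading bias.

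Our contribution is a simpler proof of this theorem. CH write the conditional means as ratios of integrals and expand their cross moments. This requires separate cases for odd and even powers, and a separate analysis of the set where the joint density vanishes (their Lemmas A1.1–A1.3). We replace all of this by one inequality, Lemma A.1 below, which says that within the window $X_i$ is nearly independent of $Z_i$. The terms involving $Z_i$ are then products of two factors of order $h$ and can be discarded without being computed. A single integral against the marginal density of $X_i$ yields the bias.

Several ingredients have earlier sources. Regression of residuals on residuals goes back to Frisch and Waugh (1933) and, in semiparametric form, to Robinson (1988). Guo and Zhang (2019) use the same locally centered regressor in high dimensional additive models, and also work from its expression as a ratio. Remainders that are products of two small projections are familiar from doubly robust estimation; see Newey and Robins (2018). The bound on the derivative of a nonnegative function is a local form of the inequality named after Glaeser (1963), and we prove the version we need. From CH we keep the least squares decomposition and the use of the martingale central limit theorem. We know of no earlier proof of their theorem by the projection bound.

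Section 2 lists the models and Section 3 states the results. An outlook follows. The proofs are in the appendix, where Sections 5.1–5.4 contain the entire proof of the main theorem.

## 2 Models

### 2.1 The Additive Model

*Model I* is (1.1). No smoothness is required of $l$.

### 2.2 Models with Interaction

*Models II, III* and *IV* add to the right hand side of (1.1), respectively,

$$g(X_i)\lambda(Z_i),\qquad g(X_i)P_i,\qquad g(X_i,Z_{1i}).$$

Here $g$ is unknown, $\lambda$ is a known scalar function, $P_i$ is a further scalar regressor, and $Z_{1i}$ is the first coordinate of $Z_i$. CH give economic applications of each.

## 3 Models - The Theoretical LPR Estimator

We drop the index $i$ when possible. All densities are called $f$ and are distinguished by their arguments. Put

$$I=[-\tfrac12,\tfrac12],\qquad \kappa_j=\int_I s^j\,ds,\qquad S=\frac{X-x_0}{h},\qquad K=1_I(S),\qquad W=\frac Kh,$$

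and define the residual

$$\mathcal R\xi=W\xi-\mathbb E\{W\xi\mid WZ\}.$$

Let $U=\mathcal R(X-x_0)$ and $V=\mathcal RY$, where $WY$ is understood to be integrable. Each model specifies a regressor $\Phi$, and the estimator is

$$\tilde\theta_n=\Big[\sum_{i=1}^n\Phi_i\Phi_i^\top\Big]^{-1}\sum_{i=1}^n\Phi_iV_i .$$

It may be defined arbitrarily when the matrix is singular.

### 3.1 *Model I*

**Assumptions for *Model I***

**(A1)** The pairs $(X_i,Z_i)$ are iid with density $f(x,z)$, and $f(x_0)>0$. For some $\delta\in(0,1]$ and every $z$, the function $f(\cdot,z)$ is $C^2$ on $|x-x_0|\le2\delta$, and there

$$f+|\partial_xf|+|\partial_x^2f|\le\gamma(z),\qquad\text{where }\ \Gamma=\int\gamma(z)\,dz<\infty .$$

**(A2)** The $\varepsilon_i$ are iid with mean $0$ and variance $\sigma^2$. Each $\varepsilon_i$ is independent of the $\sigma$-algebra $\mathcal F_{i-1}$ generated by the regressors up to time $i$ and the errors up to time $i-1$.

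**(A3)** $k$ is $C^3$ near $x_0$.

**(A4)** $h=h_n\to0$ and $nh^3\to\infty$.

Take $\Phi=U$ and $\theta=k'(x_0)$.

**Theorem 3.1.** *In Model I, under (A1)–(A4),*

$$\sqrt{nh^3}\,\big(\tilde\theta_n-\theta-h^2A^{-1}b+o_P(h^2)\big)\xrightarrow{d}\mathcal N(0,\sigma^2A^{-1}),\tag{3.1}$$

*where $A=\kappa_2f(x_0)$ and*

$$b=\tfrac12(\kappa_4-\kappa_2^2)\,k''(x_0)f'(x_0)+\tfrac16\kappa_4\,k'''(x_0)f(x_0).$$

**Remark 3.1.** This is Theorem 3.1 of CH. They also assume that $f$ is jointly continuous, that $\gamma$ is bounded, and that $\{z:f(x_0,z)=0,\ \partial_xf(x_0,z)\ne0\}$ is a null set. We need none of these assumptions. As in CH, there is no upper bound on $nh^7$, and later regressors may depend on earlier errors.

### 3.2 *Model II*

Let $L=(1,\lambda(Z))^\top$, $m=(k,g)^\top$, and

$$D(x)=\int LL^\top f(x,z)\,dz=f(x)\begin{pmatrix}1&\pi_1(x)\\ \pi_1(x)&\pi_2(x)\end{pmatrix},$$

so that $\pi_j(x)=\mathbb E\{\lambda(Z)^j\mid X=x\}$.

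**Assumptions for *Model II*.** (A1)–(A4) hold, $g$ is $C^3$ near $x_0$, $\int\lambda^4\gamma<\infty$, and $\pi_2(x_0)>\pi_1(x_0)^2$.

Take $\Phi=UL$ and $\theta=m'(x_0)$.

**Theorem 3.2.** *Under the assumptions for Model II, (3.1) holds with $A=\kappa_2D(x_0)$ and*

$$b=\tfrac12(\kappa_4-\kappa_2^2)\,D'(x_0)m''(x_0)+\tfrac16\kappa_4\,D(x_0)m'''(x_0).\tag{3.2}$$

**Remark 3.2.** Formula (A1.14-II) of CH contains the expressions $\lambda(z)^jf'(x_0)$, $j=1,2$, with $z$ left free. They should read $\int\lambda(z)^j\partial_xf(x_0,z)\,dz$. With this correction their formula is (3.2).

### 3.3 *Model III*

Now let $L=(1,P)^\top$. Define $D$, $\pi_j$ and $b=(b_1,b_2)^\top$ as in Section 3.2, with $P$ in place of $\lambda(Z)$. Put

$$\pi(z)=\mathbb E\{P\mid X=x_0,Z=z\},\qquad \sigma_P^2=\mathbb E\{(P-\pi(Z))^2\mid X=x_0\}.$$

Both are computed from $f(x_0,z,p)$, with $\pi(z)=0$ where $f(x_0,z)=0$.

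**Assumptions for *Model III*.** (A1)–(A4) hold with $(Z,P)$ in place of $Z$, $g$ is $C^3$ near $x_0$, $P$ is bounded, $\pi_2(x_0)>\pi_1(x_0)^2$, and $\sigma_P^2>0$.

The residual $\mathcal R$ still conditions on $WZ$. Take

$$\Phi=\big(U,\ h\mathcal RP,\ \mathcal R[(X-x_0)P]\big)^\top,\qquad\theta=\big(k'(x_0),\ g(x_0)/h,\ g'(x_0)\big)^\top .$$

**Theorem 3.3.** *Under the assumptions for Model III,*

$$\sqrt{nh^3}\,\big(\tilde\theta_n-\theta-h\beta-h^2A^{-1}(b_1,0,b_2)^\top+o_P(h^2)\big)\xrightarrow{d}\mathcal N(0,\sigma^2A^{-1}),$$

*where $\beta=(0,\tfrac12\kappa_2g''(x_0),0)^\top$ and*

$$A=\kappa_2f(x_0)\begin{pmatrix}1&0&\pi_1(x_0)\\0&\sigma_P^2/\kappa_2&0\\ \pi_1(x_0)&0&\pi_2(x_0)\end{pmatrix}.$$

**Remark 3.3.** CH state this with bias $hA^{-1}b^{III}$ and remainder $o_P(h)$. Their (A1.14-III) gives $A^{-1}b^{III}=\beta+O(h)$. Theorem 3.3 therefore implies their statement and identifies the bias to one further order.

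### 3.4 *Model IV*

Let $T=(Z_1-z_{10})/h$ and $J=1_I(T)$. In this model the weight $W^*=KJ/h^2$ replaces $W$ in the definitions of $\mathcal R$, $U$ and $V$.

**Assumptions for *Model IV*.** (A1)–(A3) hold, $g$ is $C^3$ near $(x_0,z_{10})$, the function $z_1\mapsto f(x_0,z_1)$ is continuous and positive at $z_{10}$, $h\to0$, and $nh^4\to\infty$.

With derivatives evaluated at $(x_0,z_{10})$, take

$$\Phi=\big(U,\ h^{-1}\mathcal R[(X-x_0)^2],\ UT\big)^\top,\qquad\theta=\big(k'+g_x,\ \tfrac h2(k''+g_{xx}),\ hg_{xz}\big)^\top .$$

**Theorem 3.4.** *Under the assumptions for Model IV, with the uniform product weight $W^*$,*

$$\sqrt{nh^4}\,\big(\tilde\theta_n-\theta-O_P(h^2)\big)\xrightarrow{d}\mathcal N(0,\sigma^2A^{-1}),\qquad A=f(x_0,z_{10})\operatorname{diag}(\kappa_2,\ \kappa_4-\kappa_2^2,\ \kappa_2^2).$$

**Remark 3.4.** CH state their Theorem 3.4 for any symmetric, compactly supported kernel $K_1$ in the $Z_1$ direction. Their proof takes $K_1$ uniform, as we do. The printed covariance does not hold for every $K_1$. For $K_1=\frac121_{[-1,1]}$ the factor $\frac12$ cancels from the estimator, and Section 5.6 with $T$ ranging over $[-1,1]$ gives the first coordinate the variance $\sigma^2/(2\kappa_2f(x_0,z_{10}))$. Their formula gives four times as much.

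## 4 Outlook

The results above concern the estimator with known conditional expectations. CH treat estimated conditional expectations separately, in their Theorem 4.2, and we make no claim about that result. The uniform kernel is what identifies $\mathcal R$ with the residual of a projection on functions of $Z$. For other kernels it seems natural to take this projection as the definition of the estimator.

## 5 Appendix

### 5.1 Auxiliary Lemmata

For a random variable $\xi$ put

$$\bar\xi=\mathbb E\{\xi\mid Z,\,K=1\},\qquad\tilde\xi=\xi-\bar\xi .$$

Thus $\bar\xi$ is a function of $Z$, and we choose it to obey any bound that $|\xi|$ obeys on the window $\{K=1\}$. The variable $WZ$ is $0$ off the window and equals $Z/h$, which is a.s. nonzero, on it. Conditioning on $WZ$ therefore reveals $K$ and, if $K=1$, reveals $Z$. Hence

$$\mathcal R\xi=W\tilde\xi .$$

The map $\xi\mapsto\bar\xi$ is the orthogonal projection on functions of $Z$ for the inner product $\langle\xi,\eta\rangle=\mathbb E\,W\xi\eta$. Write $f_h=f(x_0+hs,z)$ and $f_0=f(x_0,z)$. For functions of $(S,Z)$,

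$$\langle\xi,\eta\rangle=\int\!\!\int_I\xi\eta\,f_h\,ds\,dz .$$

Throughout, $h\le2\delta$, and a function on $I$ is identified with its value at $S$.

**Lemma A.1.** *Assume (A1). If $\xi$ is a function on $I$ with $|\xi|\le1$ and $\int_I\xi\,ds=0$, then $\|\bar\xi\|^2\le3\Gamma h^2/\delta$.*

*Proof.* For $|x-x_0|\le\delta$ and $|t|\le\delta$, Taylor's theorem gives

$$|f(x+t,z)-f(x,z)-t\,\partial_xf(x,z)|\le t^2\gamma(z)/2.\tag{A.1}$$

We use this twice, ignoring the trivial case $\gamma(z)=0$. First take $t=-\delta\,\partial_xf/\gamma$. Since $f(x+t,z)\ge0$ and $\delta\le1$, we obtain Glaeser's inequality

$$(\partial_xf)^2\le2\gamma f/\delta .$$

Next take $x=x_0+hs$ and $t=-hs$, and insert this bound:

$$|f_h-f_0|\le h\sqrt{\gamma f_h/\delta}+h^2\gamma.\tag{A.2}$$

Neither $\bar\xi$ nor $f_0$ depends on $s$, so $\iint\xi\bar\xi f_0=0$. By (A.2), Cauchy–Schwarz and $|\xi|,|\bar\xi|\le1$,

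$$\|\bar\xi\|^2=\langle\xi,\bar\xi\rangle=\iint\xi\bar\xi\,(f_h-f_0)\le h\sqrt{\Gamma/\delta}\;\|\bar\xi\|+h^2\Gamma.\tag{A.3}$$

The first term on the right is at most $\frac12\|\bar\xi\|^2+\frac12h^2\Gamma/\delta$. Rearranging proves the claim. ∎

Consequently, if $\xi$ and $\eta$ are functions on $I$ with integral zero, bounded uniformly in $h$, then

$$\langle\tilde\xi,\tilde\eta\rangle=\langle\xi,\eta\rangle-\langle\bar\xi,\bar\eta\rangle=\int_I\xi(s)\eta(s)f(x_0+hs)\,ds+O(h^2).\tag{A.4}$$

Only the marginal density of $X$ remains.

For the errors we use the martingale central limit theorem (Pollard (1984), Theorem VIII.1). Let $(\eta_{ni})$ be a square integrable martingale difference array. Suppose that $\sum_i\mathbb E\{\eta_{ni}^2\mid\mathcal F_{i-1}\}\xrightarrow{P}v$ for a constant $v>0$, and that $\sum_i\mathbb E\{\eta_{ni}^21_{\{|\eta_{ni}|>\tau\}}\mid\mathcal F_{i-1}\}\xrightarrow{P}0$ for every $\tau>0$. Then $\sum_i\eta_{ni}\xrightarrow{d}\mathcal N(0,v)$.

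**Lemma A.2.** *Assume (A2). Let $a_{ni}$ be square integrable, $\mathcal F_{i-1}$-measurable vectors with $\max_i|a_{ni}|\xrightarrow{P}0$ and $\sum_ia_{ni}a_{ni}^\top\xrightarrow{P}A$, a constant positive definite matrix. Then $\sum_ia_{ni}\varepsilon_i\xrightarrow{d}\mathcal N(0,\sigma^2A)$.*

*Proof.* We may assume that $\sigma>0$ and, by Cramér–Wold, that the $a_{ni}$ are scalar. The conditional variances of $a_{ni}\varepsilon_i$ sum to $\sigma^2\sum_ia_{ni}^2$. Let $H(u)=\mathbb E\,\varepsilon^21_{\{|\varepsilon|>u\}}$. The Lindeberg sum is at most $H(\tau/\max_i|a_{ni}|)\sum_ia_{ni}^2$, which tends to $0$ in probability. ∎

### 5.2 The Decomposition

Consider Model I. Let $c=\int_Ik(x_0+hs)\,ds$, and define $\rho=\rho_h$ on $I$ by

$$k(x_0+hs)=c+h\theta s+h^2\rho(s).$$

Then $\int_I\rho\,ds=0$ exactly. By (A3), uniformly on $I$,

$$\rho(s)=\tfrac12k''(x_0)(s^2-\kappa_2)+\tfrac h6k'''(x_0)s^3+o(h).\tag{A.5}$$

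The operator $\mathcal R$ annihilates $c+l(Z)$, and $\bar\varepsilon=0$ by (A2). Thus $U=K\tilde S$ and $V=\theta U+hK\tilde\rho+K\varepsilon/h$. The normal equation becomes

$$A_n(\tilde\theta_n-\theta)=hB_n+(nh^3)^{-1/2}M_n,\tag{A.6}$$

where

$$A_n=\frac1n\sum_iW_i\tilde S_i^2,\qquad B_n=\frac1n\sum_iW_i\tilde S_i\tilde\rho_i,\qquad M_n=\frac1{\sqrt{nh}}\sum_iU_i\varepsilon_i .$$

### 5.3 The Moment Matrix and the Bias Term

Both $A_n$ and $B_n$ are averages of iid terms bounded by a constant times $W$, and $\mathbb EW^2\le\Gamma/h$. Each therefore differs from its mean by $O_P((nh)^{-1/2})$, which is $o_P(h)$ by (A4).

Integrating (A.1) over $z$ gives $f(x_0+hs)=f(x_0)+hsf'(x_0)+O(h^2)$. Now apply (A.4) and (A.5), noting that odd powers of $s$ integrate to zero:

$$\begin{aligned}\mathbb EA_n&=\int_Is^2f(x_0+hs)\,ds+O(h^2)=A+O(h^2),\\ \mathbb EB_n&=\int_Is\rho(s)f(x_0+hs)\,ds+O(h^2)\\&=\tfrac h2k''(x_0)f'(x_0)\int_Is^2(s^2-\kappa_2)\,ds+\tfrac h6k'''(x_0)f(x_0)\int_Is^4\,ds+o(h)\\&=hb+o(h).\end{aligned}\tag{A.7}$$

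Hence $A_n\xrightarrow{P}A>0$ and $hA_n^{-1}B_n=h^2A^{-1}b+o_P(h^2)$.

### 5.4 The Error Term

Apply Lemma A.2 to $a_{ni}=U_i/\sqrt{nh}$. Here $|U_i|\le1$ and $\sum_ia_{ni}^2=A_n$, so $M_n\xrightarrow{d}\mathcal N(0,\sigma^2A)$. By (A.6) and Slutsky's lemma,

$$\sqrt{nh^3}\,\big(\tilde\theta_n-\theta-hA_n^{-1}B_n\big)=A_n^{-1}M_n\xrightarrow{d}\mathcal N(0,\sigma^2A^{-1}).$$

This proves Theorem 3.1. ∎

### 5.5 *Models II* and *III*

Lemma A.1 extends to weights and to the additional regressor. Call $\xi(s,z,p)$ *centered* if $\int\!\int_I\xi f(x_0,z,p)\,ds\,dp=0$ for almost every $z$. In models without $P$, omit $p$.

**Lemma A.3.** *Assume (A1), with $(Z,P)$ in place of $Z$ if $P$ is present. Let $\xi$ be centered with $|\xi|\le1$, and let $w(z)\ge0$ satisfy $\Gamma_w=\int w\gamma<\infty$. Then $\mathbb E\,Ww\bar\xi^2\le3\Gamma_wh^2/\delta$.*

*Proof.* Inequality (A.2) holds with $(z,p)$ in place of $z$. Since $w\bar\xi$ depends on $z$ only and $\xi$ is centered, (A.3) becomes

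$$\mathbb E\,Ww\bar\xi^2=\int w\xi\bar\xi\,(f_h-f_0)\le h\sqrt{\Gamma_w/\delta}\,\big(\mathbb E\,Ww\bar\xi^2\big)^{1/2}+h^2\Gamma_w .$$

Rearrange as before. ∎

Let $\xi,\eta$ be centered and uniformly bounded, and let $w(z)$ have any sign, with $\int|w|\gamma<\infty$. Cauchy–Schwarz and Lemma A.3 give

$$\mathbb E\,Ww\tilde\xi\tilde\eta=\mathbb E\,Ww\xi\eta-\mathbb E\,Ww\bar\xi\bar\eta=\mathbb E\,Ww\xi\eta+O\Big(h^2\!\int|w|\gamma\Big).\tag{A.8}$$

Write $m(x_0+hs)=c+hm'(x_0)s+h^2\rho(s)$, now with vectors $c=\int_Im(x_0+hs)\,ds$ and $\rho$. Then $\int_I\rho\,ds=0$, and (A.5) holds with $m$ in place of $k$. Multiplying (A.1) by $LL^\top$ and integrating gives $D(x_0+hs)=D(x_0)+hsD'(x_0)+O(h^2)$. The calculation (A.7) therefore yields

$$\int_IsD(x_0+hs)\rho(s)\,ds=hb+o(h),\tag{A.9}$$

with $b$ as in (3.2).

*Proof of Theorem 3.2.* We have $\Phi=K\tilde SL$ and $V=\Phi^\top\theta+hKL^\top\tilde\rho+K\varepsilon/h$. So (A.6) holds with

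$$A_n=\frac1n\sum_iW_i\tilde S_i^2L_iL_i^\top,\qquad B_n=\frac1n\sum_iW_i\tilde S_iL_iL_i^\top\tilde\rho_i,\qquad M_n=\frac1{\sqrt{nh}}\sum_i\Phi_i\varepsilon_i .$$

Since $\mathbb EW^2|L|^4=O(1/h)$, both averages lie within $o_P(h)$ of their means. Take the entries of $LL^\top$ as weights in (A.8). This gives $\mathbb EA_n\to\kappa_2D(x_0)$ and, by (A.9), $\mathbb EB_n=hb+o(h)$.

For $a_{ni}=\Phi_i/\sqrt{nh}$ we have $\mathbb E\sum_i|a_{ni}|^4=O(1/(nh))$, so $\max_i|a_{ni}|\xrightarrow{P}0$. Conclude as in Section 5.4. ∎

*Proof of Theorem 3.3.* Put

$$\phi=\big(S,\ P-\pi(Z),\ SP\big)^\top,\qquad r=L^\top\rho(S),\qquad\theta^*=\big(k'(x_0),\ c_2/h,\ g'(x_0)\big)^\top .$$

Both $\phi$ and $r$ are bounded on the window and centered. Taylor's theorem for $c_2=\int_Ig(x_0+hs)\,ds$ gives $\theta^*=\theta+h\beta+o(h^2)$.

We have $\Phi=K\tilde\phi$ and $V=\Phi^\top\theta^*+hK\tilde r+K\varepsilon/h$. So (A.6) holds with $\theta^*$ in place of $\theta$, with $M_n$ as in the preceding proof, and with

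$$A_n=\frac1n\sum_iW_i\tilde\phi_i\tilde\phi_i^\top,\qquad B_n=\frac1n\sum_iW_i\tilde\phi_i\tilde r_i .$$

These averages again lie within $o_P(h)$ of their means. By (A.8) with $w=1$,

$$\mathbb EA_n\to\int\phi\phi^\top f(x_0,z,p)\,ds\,dz\,dp=A,\qquad\mathbb EB_n=\mathbb E\,W\phi r+O(h^2).$$

The first and third coordinates of $\mathbb E\,W\phi r$ form the left side of (A.9). The second is

$$\int_I\rho(s)^\top G(x_0+hs)\,ds,\qquad G(x)=\iint(p-\pi(z))\,L\,f(x,z,p)\,dz\,dp .$$

This is $O(h^2)$, because $G(x_0+hs)=G(x_0)+hsG'(x_0)+O(h^2)$, while $\int_I\rho\,ds=0$ and $\int_Is\rho\,ds=O(h)$. Hence $\mathbb EB_n=h(b_1,0,b_2)^\top+o(h)$. Since $\Phi$ is bounded, we conclude as in Section 5.4. ∎

### 5.6 *Model IV*

*Proof of Theorem 3.4.* Because $J$ is a function of $Z$, the argument of Section 5.1 gives $\mathcal R\xi=W^*\tilde\xi$. Let $\phi=(S,\ S^2-\kappa_2,\ ST)^\top$, so that $\Phi=hW^*\tilde\phi$.

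On $\{KJ=1\}$, Taylor's theorem writes $Y$ as a function of $Z$ plus $h\phi^\top\theta+r+\varepsilon$, with $r=O(h^3)$ uniformly. Therefore

$$A_n(\tilde\theta_n-\theta)=\frac1{nh}\sum_iW_i^*\tilde\phi_i\tilde r_i+\frac1{\sqrt{nh^4}}\sum_i\frac{\Phi_i\varepsilon_i}{\sqrt n},\tag{A.10}$$

where $A_n=n^{-1}\sum_i\Phi_i\Phi_i^\top=n^{-1}\sum_iW_i^*\tilde\phi_i\tilde\phi_i^\top$.

The vector $J\phi$ is bounded and centered. Applying (A.8) with $w=J/h$ gives

$$\mathbb EA_n=\mathbb E\,W^*\phi\phi^\top+O(h).$$

Replacing $f_h$ by $f_0$ in the last expectation changes each entry by at most $\int J\gamma\,dz$, which tends to $0$ by dominated convergence. Thus

$$\mathbb EA_n=\int_I\!\int_I\phi\phi^\top f(x_0,z_{10}+ht)\,ds\,dt+o(1)\to A .$$

The same replacement shows that $\mathbb EW^*=O(1)$. It follows that the entries of $A_n$ have variance $O(1/(nh^2))$, so $A_n\xrightarrow{P}A$. It also follows that the first term on the right of (A.10) has expected norm $O(h^2)$.

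Finally, $a_{ni}=\Phi_i/\sqrt n$ is uniformly $O((nh^2)^{-1/2})$, so Lemma A.2 applies to the last sum in (A.10). Slutsky's lemma completes the proof. ∎
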